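# The Collection of Local Efficient Sets on an Integer Lattice: Order Structure, Enumeration, and EXPTIME-Completeness for Two Linear Objectives

Claude

*Autonomous unpublished manuscript*

Local solvers for multi-objective simulation optimization on integer lattices converge to a local efficient set, and their error is measured against the nearest such set. We ask what the collection of all local efficient sets looks like, and which points appear in it. On a finite feasible set, this collection, with the empty set adjoined, is an order lattice. If the objective values are tabulated, membership is decidable in polynomial time and the collection can be listed with polynomial delay.

The remaining results use the unit neighborhood. Every finite order lattice with at least two elements arises from two objectives on a box in $\mathbb Z^3$, but some never arise in $\mathbb Z^2$. For tabulated problems on boxes in $\mathbb Z^3$, counting the sets is #P-complete, and the local coverage error is NP-hard to approximate within any constant factor. Our main result concerns two *linear* objectives on $\{0,1\}^q$, with $q$ and the binary-encoded coefficients as input. Deciding whether a given point belongs to some local efficient set is EXPTIME-complete. Thus, unconditionally, no polynomial-time algorithm answers this local question, although global efficiency is in coNP.

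*Key words:* multi-objective simulation optimization, local efficient set, Pareto local search, computational complexity

## 1. Introduction

A multi-objective simulation optimization (MOSO) problem on an integer lattice has the form

$$\text{Problem } M_d:\quad \text{minimize}_{\mathbf x\in\mathcal X}\ \ \mathbf g(\mathbf x)=(g_1(\mathbf x),\dots,g_d(\mathbf x)),\qquad \mathcal X\subseteq\mathbb Z^q,$$

where $\mathbf g$ is an expectation estimated by simulation. Solvers such as MO-COMPASS (Li et al. 2015) and R-PERLE (Cooper et al. 2020) seek a *local efficient set*: a set of mutually nondominated points that contains or dominates each of its neighbors. A problem may have many such sets. To interpret a guarantee of convergence to one of them, we need to understand the whole collection.

Cooper et al. (2020) meet this collection twice. They observe that a locally efficient point may belong to no local efficient set. They also need the entire collection to compute their error metric. For their Test Problem C, they grow one local weakly efficient set from each of 512 local weakly efficient points and then merge sets repeatedly. This yields 516 sets, which together contain only 73 points. For their bus scheduling problem, they leave the collection unknown.

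We ask: *how is the collection of local efficient sets organized, and how hard is it to tell whether a given point appears in it?*

### 1.1. Challenges in Describing the Collection

Three difficulties arise even when $\mathbf g$ is known exactly.

**C.1** Membership is not a property of a neighborhood. A point may rely on a distant point to dominate one of its neighbors, and that point may rely on others.

**C.2** The number of local efficient sets may be exponential in $|\mathcal X|$.

**C.3** The feasible set may be too large to tabulate, so that any method must exploit the form of the objectives.

### 1.2. Existing Results on Local Efficient Sets

Local weakly efficient sets are essentially the *maximal Pareto local optimum sets* of Paquete et al. (2007), who show that Pareto local search terminates at one. López-Ibáñez et al. (2014) study them experimentally. They use search length as a proxy for the number of sets, and note that the relation between locally optimal points and sets has yet to be formulated. Liefooghe et al. (2018) compare several set-based notions of local optimality. Gorski et al. (2011) show that efficient sets of linear combinatorial problems can be disconnected. To our knowledge, the order structure of the collection and the complexity of membership have not been determined.

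With one objective, finding a local minimizer may be PLS-complete (Johnson et al. 1988), finding two may be NP-hard (Kobayashi et al. 2025), and finding the one reached from a given start may be PSPACE-complete (Papadimitriou et al. 1990). In all these settings, *recognizing* a local solution is easy. Our main result shows that with two objectives, recognizing a member of a local solution is provably intractable.

Our result on which order lattices arise parallels those of Blair (1984) and En and Faenza (2026) for stable matchings.

### 1.3. Overview of Contributions and Solution Approach

Theorem 1 addresses C.1 for tabulated problems through an elementary deletion procedure. Theorems 2 and 3 address C.2 by building problems whose local efficient sets are the models of a prescribed system of rules.

Theorem 4, our main result, addresses C.3. It shows that tabulation cannot be replaced by a polynomial-time method, even for two linear objectives without constraints. Its proof embeds an exponentially long derivation in the objective coefficients and protects it from single-bit changes with a fourteen-variable gadget.

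### 1.4. Organization

Definitions appear in §2, and the results appear in §3–§6. All proofs are in the appendices.

### 1.5. Notation and Terminology

Vectors are bold, $d_H$ is the Euclidean Hausdorff distance, and a *box* is a product of finite integer intervals. To avoid confusion with $\mathbb Z^q$, we say *order lattice* for a partially ordered set in which every pair has a join and a meet. A problem is *tabulated* if its input lists all feasible points and their rational objective vectors. It is *tie-free* if each $g_k$ is injective. EXPTIME is the class of problems decidable in time $2^{\mathrm{poly}(\text{input length})}$. It strictly contains P by the time hierarchy theorem.

## 2. Problem Context: Preliminaries

### 2.1. Optimality Concepts

A point $\mathbf x$ *weakly dominates* $\mathbf y$ if $g_k(\mathbf x)\le g_k(\mathbf y)$ for all $k$. It *dominates* $\mathbf y$ if, in addition, some inequality is strict, and *strictly dominates* $\mathbf y$ if all are strict. Given $a\ge1$, distinct feasible points are *neighbors* if their distance is at most $a$. A point is *locally efficient* if no neighbor dominates it. From §4 onward, $a=1$.

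**Definition 1.** A nonempty set $\mathcal S\subseteq\mathcal X$ is

1. a *local efficient set* if no member dominates another, and every neighbor of a member is a member or is dominated by one;
2. a *local weakly efficient set* if no member strictly dominates another, and every neighbor of a member is weakly dominated by a member.

These are Definitions 6 and 5 of Cooper et al. (2020). Their further requirement, that each member be locally (weakly) efficient, follows by transitivity. We write $\mathfrak L_a$ for the collection of local efficient sets. The two notions agree on tie-free problems.

### 2.2. Problem Statement

We consider deciding whether a point belongs to a set in $\mathfrak L_a$, listing and counting $\mathfrak L_a$, and computing the *local coverage error* (Hunter et al. 2019) of a nonempty set $\mathcal A\subseteq\mathcal X$,

$$\min_{\mathcal L\in\mathfrak L_a} d_H(\mathbf g(\mathcal A),\mathbf g(\mathcal L)).$$

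We take $\mathbf g$ as known. On a finite tie-free problem, strongly consistent estimators eventually order the points correctly on every objective, with probability one. The sample-path collection then equals the true one.

## 3. Solution Context: Self-Covering Sets

We treat both parts of Definition 1 together.

- In the *efficient convention*, $\mathbf x\prec\mathbf y$ means that $\mathbf x$ dominates $\mathbf y$, and $\mathbf x$ *covers* $\mathbf y$ if $\mathbf x=\mathbf y$ or $\mathbf x\prec\mathbf y$.
- In the *weak convention*, $\prec$ is strict dominance and covering is weak dominance.

Let $\min\mathcal Y$ be the set of $\prec$-minimal points of $\mathcal Y$. Call $\mathcal Y$ *self-covering* if every neighbor of a member is covered by a member, and *stable* if also $\min\mathcal Y=\mathcal Y$. The nonempty stable sets are those of Definition 1.

> **Algorithm 1:** $\mathrm{Core}(\mathcal Y)$
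>
> 1. **while** some $\mathbf x\in\mathcal Y$ has a neighbor that no point of $\mathcal Y$ covers **do** delete $\mathbf x$ from $\mathcal Y$
> 2. **return** $\mathcal Y$

This is a fixed-point iteration of the kind used for Horn formulas (Dowling and Gallier 1984).

**Lemma 1.** *Let $\mathcal X$ be finite. Then $\mathrm{Core}(\mathcal Y)$ is the largest self-covering subset of $\mathcal Y$. Unions of self-covering sets are self-covering, and if $\mathcal Y$ is self-covering, then $\min\mathcal Y$ is stable.*

**Theorem 1.** *Let $\mathcal X$ be finite. For any $d$ and $a$, and in either convention, the following hold.*

*(a) The stable sets form an order lattice with join $\mathcal S\vee\mathcal S'=\min(\mathcal S\cup\mathcal S')$. Its least element is $\emptyset$, and its greatest is the global (weakly) efficient set.*

*(b) Let $\mathcal I\subseteq\mathcal Y\subseteq\mathcal X$, and let $\mathcal Y'$ be the set of $\mathbf y\in\mathcal Y$ such that $\mathbf y\prec\mathbf x$ for no $\mathbf x\in\mathcal I$. A stable $\mathcal S$ with $\mathcal I\subseteq\mathcal S\subseteq\mathcal Y$ exists if and only if $\mathcal I\subseteq\mathrm{Core}(\mathcal Y')$.*

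*(c) For tabulated problems, (b) can be tested in polynomial time, and the stable sets can be listed without repetition with polynomial delay.*

*(d) For tabulated problems and nonempty $\mathcal A\subseteq\mathcal X$, a nonempty stable $\mathcal S$ minimizing $d_H(\mathbf g(\mathcal A)+\mathbb R^d_+,\ \mathbf g(\mathcal S)+\mathbb R^d_+)$ can be found in polynomial time.*

Taking $\mathcal I=\{\mathbf x\}$ and $\mathcal Y=\mathcal X$ in (b) identifies exactly which points appear in the collection.

## 4. The Order Lattices That Arise

With one tie-free objective, the order lattice is a chain: the empty set followed by the local minimizers. Two objectives allow much more.

A *rule system* on $\mathcal V=\{1,\dots,n\}$ is a list of rules $u_j\Rightarrow\mathcal V_j$, $j=1,\dots,J$, with $\emptyset\ne\mathcal V_j\subseteq\mathcal V\setminus\{u_j\}$. A *model* is a set $\mathcal M\subseteq\mathcal V$ that meets $\mathcal V_j$ whenever it contains $u_j$.

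**Lemma 2.** *From a rule system, one can construct in polynomial time a tie-free bi-objective problem on a box in $\mathbb Z^3$, with disjoint nonempty sets $\mathcal B_v$ of globally efficient points, whose local efficient sets are exactly the unions $\bigcup_{v\in\mathcal M}\mathcal B_v$ over nonempty models $\mathcal M$.*

**Theorem 2.** *(a) Every finite order lattice with at least two elements is isomorphic to $\mathfrak L_1\cup\{\emptyset\}$ for a tie-free bi-objective problem on a box in $\mathbb Z^3$.*

*(b) If $\mathcal X\subset\mathbb Z^2$ is finite, then for any number of objectives, $\mathfrak L_1\cup\{\emptyset\}$ is not isomorphic to the order lattice of subspaces of $\mathbb F_2^5$.*

Thus two objectives and three variables are the smallest numbers that realize every such order lattice.

## 5. Counting and the Local Coverage Error

**Theorem 3.** *Consider tabulated, tie-free, bi-objective problems on boxes in $\mathbb Z^3$, with $a=1$.*

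*(a) Computing $|\mathfrak L_1|$ is #P-complete.*

*(b) For each $k\ge2$, there is a problem with $|\mathcal X|=O(k^3)$ and $|\mathfrak L_1|=3^k$ on which any procedure that selects at most one local efficient set per feasible point, and then takes joins, finds at most $2^k|\mathcal X|$ sets.*

*(c) It is NP-hard to approximate the local coverage error of $\mathcal A$ within a factor of $2^{|\mathcal X|}$, even if $\mathcal A$ consists of mutually nondominated, locally efficient points.*

By (b), the enumeration procedure of Cooper et al. (2020, Appendix E) can miss almost all of the collection. We do not claim that their count of 516 is wrong, and we have not recomputed it. Theorem 1(c) provides an exact method for doing so.

Part (c) contrasts with Theorem 1(d). Comparing dominated regions instead of finite images turns an inapproximable error measure into one computable in polynomial time.

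## 6. The Main Result: Two Linear Objectives

**Theorem 4.** *The following problem is EXPTIME-complete under polynomial-time many-one reductions. Given $q$, vectors $\mathbf c_1,\mathbf c_2\in\mathbb Z^q$ in binary, and $\mathbf x_0\in\{0,1\}^q$, decide whether $\mathbf x_0$ belongs to a local efficient set, with $a=1$, of*

$$\text{minimize}_{\mathbf x\in\{0,1\}^q}\ (\mathbf c_1^\top\mathbf x,\ \mathbf c_2^\top\mathbf x).$$

*It remains so for tie-free instances with $c_{1i}c_{2i}<0$ for all $i$.*

After complementing variables, the restricted instances are knapsack problems in which weight is minimized and profit is maximized. Every feasible point is locally efficient, and global efficiency is in coNP. Yet membership is not in P, and it is not in PSPACE unless PSPACE = EXPTIME.

The hardness extends to the form of Test Problem A in Cooper et al. (2020), when the dimension may grow.

**Corollary 1.** *With $a=1$ and $q$ part of the input, membership in a local efficient set is EXPTIME-hard for the objectives $\|\mathbf x-\mathbf b_1\|^2$ and $\|\mathbf x-\mathbf b_2\|^2$ on $\mathbb Z^q$, where $\mathbf b_1,\mathbf b_2$ are rational.*

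### 6.1. Scored Systems

Theorem 1(b) can be read as a game that starts at $\mathbf x_0$. A challenger flips a bit, and a defender may then move to any point that dominates the result. The challenger tries to reach a point that dominates $\mathbf x_0$. The obstacle to a reduction is that the challenger may flip *any* bit, and so can corrupt any encoded computation. We first forbid some flips and then remove the restriction.

**Definition 2.** A *scored system* on a binary cube consists of integer affine maps $\boldsymbol\ell$ (the vector-valued *location*) and $\sigma$ (the scalar *score*), a point $\mathbf x_0$, and a partition of the coordinates into *free* and *locked* ones. Flipping a free coordinate must change the location, and it produces a *free neighbor*.

A point *beats* another if it has the same location and a larger score. It *matches* another if it has the same location and at least the same score. A set that contains $\mathbf x_0$ and no point beating $\mathbf x_0$ is

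1. a *strong witness* if each free neighbor of a member is a member or is beaten by one;
2. a *weak witness* if each free neighbor of a member is matched by a member.

### 6.2. The Two Reductions

A *succinct path system* has statements $1,\dots,2^n-1$, with $n\ge2$. Boolean circuits recognize its *axioms* $v$ and its *inferences* $(v;w,w')$, where $v<w$ and $v<w'$. A statement is *provable* if it is an axiom or the conclusion $v$ of an inference whose premises $w,w'$ are provable. Deciding whether statement 1 is provable is EXPTIME-hard. This is the succinct version (Papadimitriou and Yannakakis 1986) of a problem of Cook (1974), and Appendix D recalls the argument.

**Lemma 3.** *From a succinct path system, one can construct in polynomial time a scored system that has a strong witness if statement 1 is provable, and no weak witness otherwise.*

**Lemma 4.** *From a scored system, one can construct in polynomial time a scored system with all coordinates free. If the old system has a strong witness, so does the new one. If the new system has a weak witness, so does the old one.*

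The gadget behind Lemma 4 contains twelve vectors with no nonempty zero-sum subset, each of which is a sum of four others. With sums of two, no such family exists (Lev et al. 2021).

## 7. Concluding Remarks

On a tabulated problem, the collection of local efficient sets can be queried and listed efficiently, and it supports a tractable error measure. Without the table, membership is as hard as any exponential-time problem, even for two linear objectives. Theorem 4 is a worst-case statement that uses growing dimension, large coefficients, and the unit neighborhood. We do not settle its analogues for unary coefficients or larger neighborhoods.

# Appendices

## A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Algorithm 1 never deletes a point of a self-covering subset, and its output is self-covering. Closure under unions is immediate. Every point of $\mathcal Y$ is covered by a point of $\min\mathcal Y$, and covering is transitive. This gives the last claim. □

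*Proof of Theorem 1 Part (a).* By Lemma 1, $\vee$ preserves stability. It is commutative and idempotent, with identity $\emptyset$. It is associative because $\min(\min\mathcal Y\cup\mathcal Z)=\min(\mathcal Y\cup\mathcal Z)$. A finite join-semilattice with a least element is an order lattice. The set $\min\mathcal X$ is stable and absorbs every other stable set under $\vee$.

*Part (b).* Such an $\mathcal S$ is a self-covering subset of $\mathcal Y'$, so it lies in $\mathrm{Core}(\mathcal Y')$. Conversely, if $\mathcal I\subseteq\mathrm{Core}(\mathcal Y')$, take $\mathcal S=\min\mathrm{Core}(\mathcal Y')$.

*Part (c).* Algorithm 1 makes at most $|\mathcal X|$ deletions. To list the stable sets, branch on including or excluding each point in turn, and use (b) to discard empty branches. Consecutive outputs are separated by $O(|\mathcal X|)$ tests.

*Part (d).* With $(\cdot)^+$ denoting the componentwise positive part, the distance equals

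$$\max\Big\{\max_{\mathbf x\in\mathcal S}\min_{\mathbf y\in\mathcal A}\|(\mathbf g(\mathbf y)-\mathbf g(\mathbf x))^+\|,\ \ \max_{\mathbf y\in\mathcal A}\min_{\mathbf x\in\mathcal S}\|(\mathbf g(\mathbf x)-\mathbf g(\mathbf y))^+\|\Big\}.$$

It therefore takes one of at most $2|\mathcal A||\mathcal X|$ values, whose squares are rational. For each such value $r$, let

$$\mathcal Y_r=\{\mathbf x\in\mathcal X:\min_{\mathbf y\in\mathcal A}\|(\mathbf g(\mathbf y)-\mathbf g(\mathbf x))^+\|\le r\},\qquad \mathcal S_r=\min\mathrm{Core}(\mathcal Y_r).$$

Suppose a nonempty stable $\mathcal S$ has distance at most $r$. Then $\mathcal S\subseteq\mathrm{Core}(\mathcal Y_r)$, so each of its points is weakly dominated by a point of $\mathcal S_r$. Hence $\mathcal S_r$ also has distance at most $r$. The best nonempty $\mathcal S_r$ is therefore optimal. □

## B. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Let $\mathcal X=\{0,\dots,2J\}\times\{1,\dots,2n\}\times\{0,1,2\}$, and choose $v_j\in\mathcal V_j$ for each rule.

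- The *block* $\mathcal B_u$ contains the row $\{(i,2u,0):0\le i\le2J\}$. For each rule with $u_j=u$, it also contains $(2j,2u,1)$ and all points $(2j,i,2)$ with $i$ between $2u$ and $2v_j$, inclusive.
- The *probe* of rule $j$ is $\mathbf p_j=(2j,2v_j,1)$.
- All other points are *walls*.

Blocks are connected, and distinct blocks are not adjacent. The probe $\mathbf p_j$ is adjacent only to $\mathcal B_{u_j}$, $\mathcal B_{v_j}$, and walls.

List the block points so that, for each $j$, the points $(2j,2v,0)$ with $v\in\mathcal V_j$ are consecutive. Assign increasing multiples $t$ of 4 along the list, and give each point the objective vector $(t,-t)$. If the consecutive points of rule $j$ have values from $\alpha$ to $\beta$, set $\mathbf g(\mathbf p_j)=(\beta+1,-\alpha+1)$. These are then exactly the block points that dominate $\mathbf p_j$.

Finally, order the walls by graph distance from the non-walls. Give the $i$th wall the vector $(K+i,K+i)$, where $K$ exceeds every coordinate used so far.

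The problem is tie-free, and no block point is dominated. Each wall or probe is dominated by a neighbor, so a local efficient set contains only block points. Since blocks are connected, the set is a union of blocks. A nonempty union of blocks covers every wall. It covers $\mathbf p_j$ exactly when it includes $\mathcal B_v$ for some $v\in\mathcal V_j$. Hence it is stable exactly when its indices form a model. □

*Proof of Theorem 2 Part (a).* Let $\mathcal K$ be the order lattice, and let $\mathcal V$ be $\mathcal K$ without its greatest element. Take the rules $u\Rightarrow\{v,w\}$ for all $u,v,w\in\mathcal V$ with $v\wedge w\le u$ and $u\notin\{v,w\}$, allowing $v=w$.

A set $\mathcal M$ is a model exactly when $\mathcal K\setminus\mathcal M$ is upward closed and closed under meets. This means that $\mathcal K\setminus\mathcal M=\{v:v\ge k\}$ for some $k\in\mathcal K$. Thus $k\mapsto\{v:v\not\ge k\}$ is an isomorphism from $\mathcal K$ onto the models, ordered by inclusion. Apply Lemma 2, where joins are unions.

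*Part (b).* Use the efficient convention. For stable $\mathcal S$, let $\mathcal U(\mathcal S)$ be the set of points that $\mathcal S$ does not cover. This set is a *down-set*: it contains every point that dominates one of its points. The map $\mathcal U$ is injective, since $\mathcal S=\min(\mathcal X\setminus\mathcal U(\mathcal S))$. It sends joins to intersections and the greatest element to $\emptyset$.

*Claim.* If $\mathcal C\subseteq\mathcal U(\mathcal S)$ is a down-set, there is a stable $\mathcal S'$ with $\mathcal C\subseteq\mathcal U(\mathcal S')\subseteq\mathcal U(\mathcal S)$ such that each point of $\mathcal U(\mathcal S')$ is joined to $\mathcal C$ by a path in $\mathcal U(\mathcal S')$.

To prove this, start with $\mathcal D=\mathcal C$. While some $\mathbf x\in\min(\mathcal X\setminus\mathcal D)$ has a neighbor in $\mathcal D$, add $\mathbf x$ to $\mathcal D$. The set $\mathcal D$ remains a down-set.

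It also remains in $\mathcal U(\mathcal S)$. Indeed, all points dominating $\mathbf x$ lie in $\mathcal D$, hence outside $\mathcal S$. So if $\mathcal S$ covered $\mathbf x$, then $\mathbf x$ would be a member of $\mathcal S$ with an uncovered neighbor. At termination, $\mathcal S'=\min(\mathcal X\setminus\mathcal D)$ is stable and $\mathcal U(\mathcal S')=\mathcal D$. The claim follows.

Suppose the isomorphism exists. The order lattice of subspaces is self-dual, so the sets $\mathcal U(\mathcal S)$ can be indexed bijectively as $\mathcal U_P$ by subspaces $P$, with $\mathcal U_P\cap\mathcal U_Q=\mathcal U_{P\cap Q}$ and $\mathcal U_{\{0\}}=\emptyset$.

The 31 sets with $\dim P=1$ are nonempty and pairwise disjoint. Each is connected, by the claim with $\mathcal C$ consisting of one of its minimal points.

Each of the 155 two-dimensional subspaces $Q$ contains three one-dimensional subspaces $P,P',P''$. Apply the claim to $\mathcal C=\mathcal U_P\cup\mathcal U_{P'}\subseteq\mathcal U_Q$. The resulting set must be $\mathcal U_Q$, so $\mathcal U_Q$ contains a path from $\mathcal U_{P''}$ to $\mathcal C$. Choose a shortest one.

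By the intersection rule, the interior of this path avoids all 31 sets, and it avoids $\mathcal U_{Q'}$ for every other two-dimensional $Q'$. Different subspaces $Q$ give paths between different pairs of sets. The neighbor graph therefore has a simple minor with 31 vertices and 155 edges. But that graph is planar, so such a minor has at most $3\cdot31-6=87$ edges. □

## C. Proof of Theorem 3

*Part (a).* Stability can be checked in polynomial time, so the problem is in #P. Counting the vertex covers of a graph is #P-complete (Provan and Ball 1983). Given a graph with at least one edge, take the rules $u\Rightarrow\{v,w\}$ for every edge $vw$ and every vertex $u\notin\{v,w\}$. The nonempty models are the vertex covers, and Lemma 2 applies.

*Part (b).* Use a graph with $k$ disjoint edges. It has $3^k$ vertex covers, and $|\mathcal X|=O(k^3)$. Every set found contains one of the selected sets, and each vertex cover is contained in at most $2^k$ vertex covers.

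*Part (c).* Take a 3-CNF formula with variables $1,\dots,m$. Let $\mathcal V$ consist of the literals $i,\bar\imath$ and one further element $\rho$, numbered arbitrarily when used as coordinates. Take the rules $\lambda\Rightarrow\{\rho\}$ for each literal $\lambda$, and $\rho\Rightarrow\mathcal C$ for each clause $\mathcal C$. Every nonempty model contains $\rho$. The formula is satisfiable exactly when some nonempty model contains no complementary pair.

In the construction of Lemma 2, single out the block points

$$\mathbf z_\lambda=(0,2\lambda,0),\qquad \mathbf r_i=(2i+1,2\rho,0),\quad 0\le i\le m.$$

None belongs to the consecutive group of a rule. We may therefore end the list with

$$\mathbf r_0,\ \mathbf z_{\bar1},\mathbf z_1,\ \mathbf r_1,\ \mathbf z_{\bar2},\mathbf z_2,\ \dots,\ \mathbf z_{\bar m},\mathbf z_m,\ \mathbf r_m.$$

Let $N=|\mathcal X|$ and $H=2^{N+2}N$. Consecutive values $t$ differ by 4, except that $\mathbf z_{\bar\imath}$ and $\mathbf z_i$ receive values $\alpha_i$ and $\beta_i=\alpha_i+4H$.

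Before assigning values to walls, turn each $\mathbf y_\lambda=(0,2\lambda,1)$ into a *pendant*, with

$$\mathbf g(\mathbf y_i)=(\beta_i-1,-\alpha_i+1),\qquad \mathbf g(\mathbf y_{\bar\imath})=(\beta_i+1,-\alpha_i-1).$$

The problem remains tie-free and has polynomial size. The only non-wall neighbor of $\mathbf y_\lambda$ is $\mathbf z_\lambda$, and the only block point dominating $\mathbf y_\lambda$ is $\mathbf z_{\bar\lambda}$. Pendants have coordinate sum $4H$, while block points and probes have coordinate sum at most 10. So pendants dominate only walls.

It follows that each local efficient set consists of the blocks of a nonempty model $\mathcal M$, together with exactly those $\mathbf y_\lambda$ for which $\lambda\in\mathcal M$ and $\bar\lambda\notin\mathcal M$. Every nonempty model gives such a set.

Let $\mathcal A=\{\mathbf r_0,\dots,\mathbf r_m,\mathbf y_1,\dots,\mathbf y_m\}$. These points are mutually nondominated and locally efficient.

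A satisfying assignment gives a local efficient set containing every $\mathbf r_i$ and one pendant for each variable. In objective space, every block point is within $6N$ of some $\mathbf r_i$, and $\mathbf y_{\bar\imath}$ is within 3 of $\mathbf y_i$. The error is then at most $6N$.

If the formula is unsatisfiable, every local efficient set omits both pendants of some variable $i$. All block points and all other pendants are at least $2H$ from $\mathbf y_i$ in objective space. The error is then at least $2H>2^N\cdot6N$. □

## D. Proof of Lemma 3

We first recall why provability is EXPTIME-hard. Consider a deterministic one-tape machine with an exponential time bound and a fixed accepting configuration. Let the content of a cell include the state when the head is there.

Use statements giving the content of one cell, or of two adjacent cells, at a given time. The axioms describe the initial tape and two boundary cells that the head never reaches. A two-cell statement follows from two one-cell statements. A one-cell statement follows, by the transition rule, from a two-cell and a one-cell statement at the preceding time.

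By induction, exactly the true statements are provable. Number them so that conclusions precede premises, and let statement 1 follow from acceptance.

### D.1. The Construction

Let $\Omega$ consist of three disjoint *registers* $R_\gamma$, $\gamma\in\mathbb Z/3\mathbb Z$, three *exits* $t_\gamma$, and one further element $z$. Each register consists of $n$ pairs of elements. Put $R=R_0\cup R_1\cup R_2$.

The *code* $\langle v\rangle_\gamma\subset R_\gamma$ of a statement $v$ selects one element from each pair according to the binary digits of $v$. No code contains another. Identify subsets of $\Omega$ with binary vectors, and define

$$\mathfrak H=\{U\subseteq R: U\text{ contains a code}\}\cup\{\langle1\rangle_0\cup\{z\}\},$$

$$\mathfrak C=\{\emptyset\}\cup\{U\cup\{t_\gamma\}:\gamma\in\mathbb Z/3\mathbb Z,\ U\subseteq R_\gamma\}.$$

A *record* $r$ has a corner $\mathbf y(r)\in\mathbb Z^\Omega$ and a priority $p(r)$. A *regular* record has a support $Z\subseteq\Omega$, and its corner is $0$ on $Z$ and $-1$ elsewhere. The regular records are the following, for all $\gamma$.

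| Record | Support $Z$ | Priority | Doors |
|---|---|---|---|
| start | $\langle1\rangle_0\cup\{t_0,z\}$ | $0$ | $\langle1\rangle_0$ |
| axiom $v$ | $\langle v\rangle_\gamma\cup\{z\}$ | $v$ | none |
| inference $(v;w,w')$ | $\langle v\rangle_\gamma\cup\langle w\rangle_{\gamma+1}\cup\langle w'\rangle_{\gamma+2}\cup\{t_{\gamma+1},t_{\gamma+2},z\}$ | $v$ | $\langle w\rangle_{\gamma+1},\ \langle w'\rangle_{\gamma+2}$ |

There is also a *trap* record of priority $2^n$ for each $\mathbf u\in\{-1,0,1\}^\Omega$ outside $\mathfrak H\cup\mathfrak C$. Its corner has $y_\omega=u_\omega-1$ when $u_\omega\le0$. When $u_\omega=1$, it has $y_\omega=1$ for $\omega\ne z$, and $y_z=2$.

A *position* is a triple $(r,\mathbf s,\beta)$ with $\mathbf s\in\{0,1\}^\Omega$ and $\beta\in\{0,1\}$. Its location and score are

$$\boldsymbol\ell=\mathbf y(r)+\mathbf s-\beta\,\mathbf 1_{\{z\}},\qquad \sigma=2p(r)+\beta.$$

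The bits of $\mathbf s$ and $\beta$ are free. Let $\mathbf x_0$ be the position of the start record with location $\emptyset$ and $\beta=0$. Its score is zero.

We encode records by locked bits. Each record has a canonical name of polynomial length. A polynomial-size NAND circuit checks whether a string is such a name and computes the binary digits of the priority and of the corner coordinates plus 2.

Introduce a locked bit for each input and each gate, and a locked slack bit $b$ for each gate. For a gate with inputs $i,i'$ and output $o$, the equation

$$i+i'+2o-b=2$$

holds exactly when $o=\mathrm{NAND}(i,i')$ and $b$ takes its uniquely determined value. Append these left-hand sides and the validity bit to the location.

Location and score are now affine. The points whose appended coordinates are $(2,\dots,2,1)$ correspond bijectively to positions. Free flips preserve this property, and no other point matches a position. We may therefore restrict witnesses to positions and suppress the appended coordinates.

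The construction has three properties.

**F1.** The locations of a regular record lie in $\{-1,0,1\}^\Omega$. The binary ones are exactly the subsets of its support.

**F2.** The trap for $\mathbf u$ has a position at $\mathbf u$, and it has no binary location other than possibly $\mathbf u$. Thus it has no position in $\mathfrak H\cup\mathfrak C$. Its scores exceed all regular scores.

**F3.** If a set in $\mathfrak H$ and a set in $\mathfrak C$ lie in one support and differ in one element, then the first is a door of that record.

For F3, sets in $\mathfrak H$ have at least two elements and contain no exit. So the two sets are $U$ and $U\cup\{t_\gamma\}$, where $U\subseteq Z\cap R_\gamma$ contains a code. Since $t_\gamma\in Z$, the set $Z\cap R_\gamma$ is a door, and $U$ equals it.

### D.2. Provability Gives a Strong Witness

Suppose statement 1 is provable. Call a record *sound* if it comes from an axiom or from an inference with provable premises. Let $\mathcal Y$ consist of

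- all trap positions;
- the start positions with $\beta=0$ located in $\mathfrak C$;
- the positions of sound records located in $\mathfrak H$, except at their own doors.

The only member located at $\emptyset$ is $\mathbf x_0$, so no member beats $\mathbf x_0$. Free neighbors of trap positions are trap positions.

Consider a free neighbor of a regular member. If its location is outside $\mathfrak H\cup\mathfrak C$, a trap position beats it, by F1 and F2. This includes flipping $\beta$ at a start member, which makes the $z$-coordinate $-1$.

Otherwise, by F3, the neighbor is a member or is located at a door $\langle w\rangle_\gamma$ of its record. In the latter case, $w$ is provable and exceeds that record's priority $p$. A sound record with conclusion $w$ and index $\gamma$ has a position in $\mathcal Y$ at $\langle w\rangle_\gamma$. Its score is at least $2w>2p+1$, so it beats the neighbor. Hence $\mathcal Y$ is a strong witness.

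### D.3. A Weak Witness Gives Provability

Let $\mathcal W$ be a weak witness. By F1, F2, and Definition 2, we have the following.

**(S)** A position of $\mathcal W$ at $U\in\mathfrak H\cup\mathfrak C$ has a regular record with support $Z\supseteq U$. For each $\omega\in Z\setminus\{z\}$, the set $\mathcal W$ contains a position at $U\triangle\{\omega\}$ with at least the same score, and hence at least the same priority.

*Step 1. Every position of $\mathcal W$ located in $\mathfrak C$ has score zero.* Otherwise, use (S) to remove the elements of its location one at a time, with the exit last. This gives a position at $\emptyset$ that beats $\mathbf x_0$.

*Step 2. If $\mathcal W$ has a position of positive score at $\langle v\rangle_\gamma$, then $v$ is provable.* We use downward induction on $v$.

The code is not a door of this position's record, since adding $t_\gamma$ would contradict Step 1. The record therefore has priority $v$.

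Among positions of $\mathcal W$ with priority at least $v$ and location $U$ satisfying $\langle v\rangle_\gamma\subseteq U\subseteq R$, choose one with $|U|$ largest. A record with door $\langle v\rangle_\gamma$ has priority less than $v$. So the chosen record comes from the axiom $v$ or from an inference $(v;w,w')$, with index $\gamma$. In the first case we are done.

In the second case, (S) and maximality give

$$U=Z\cap R=\langle v\rangle_\gamma\cup\langle w\rangle_{\gamma+1}\cup\langle w'\rangle_{\gamma+2}.$$

Remove the elements outside $\langle w\rangle_{\gamma+1}$ one at a time. The location stays in $\mathfrak H$, so (S) yields a position of positive score at $\langle w\rangle_{\gamma+1}$. Since $w>v$, statement $w$ is provable by induction. The same argument applies to $w'$, so $v$ is provable.

*Step 3. The set $\mathcal W$ has a position of positive score at $\langle1\rangle_0$.* By Step 1, all its positions in $\mathfrak C$ belong to the start record. From $\mathbf x_0$, we may therefore use (S) to add $t_0$, add the elements of $\langle1\rangle_0$, and remove $t_0$.

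If the resulting position has positive score, we are done. Otherwise it is a start position with $s_z=\beta=0$. Flipping $s_z$ shows that $\mathcal W$ has a position at $\langle1\rangle_0\cup\{z\}\in\mathfrak H$. That position is regular, so it has $s_z=1$ and $\beta=0$. Flipping its bit $\beta$ gives a position of positive score at $\langle1\rangle_0$, which a member of $\mathcal W$ matches.

Steps 2 and 3 show that statement 1 is provable. □

## E. Proof of Lemma 4

Let $\mathbf e,\mathbf f,\mathbf h,\mathbf k$ be the standard basis of $\mathbb Z^4$. A *lock* has fourteen items, arranged in seven pairs of *partners*, with the following *charges*:

$$\begin{array}{ll}
\text{group I:}&\mathbf h\pm\mathbf e,\qquad -2\mathbf h+(\mathbf e+2\mathbf f)\pm\mathbf e,\qquad -2\mathbf h-(\mathbf e+2\mathbf f)\pm\mathbf e;\\[2pt]
\text{group II:}&\mathbf k\pm\mathbf f,\qquad -2\mathbf k+(2\mathbf e-\mathbf f)\pm\mathbf f,\qquad -2\mathbf k-(2\mathbf e-\mathbf f)\pm\mathbf f;\\[2pt]
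\text{keys:}&\pm\mathbf e.
\end{array}$$

The charge of a set of items is the sum of their charges. A lock has two properties.

**L1.** *The only sets with zero charge are the empty set and the pair of keys.*

A nonempty subset of group I with zero $\mathbf h$-component consists of the first pair and exactly one other item. The charges of these triples are

$$\pm2\mathbf f,\qquad \pm(2\mathbf e+2\mathbf f).$$

Likewise, the nonempty subsets of group II with zero $\mathbf k$-component are triples with charges

$$\pm2\mathbf e,\qquad \pm(2\mathbf e-2\mathbf f).$$

All these vectors have even $\mathbf e$-component, so a set with zero charge contains both keys or neither. No listed vector is zero, and none in the first list cancels one in the second. Both groups must therefore be unused.

**L2.** *If a set differs in one item from a set with zero charge, another set has the same charge, the same number of keys, and three more non-key items.*

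By L1, the set is either a single key, or a set with zero charge plus one non-key item. Replace that key or item by its partner, which is absent. For a key or an item of group I, the charge changes by $\pm2\mathbf e$. Restore it with a triple from the unused group II. For an item of group II, the charge changes by $\pm2\mathbf f$. Restore it with a triple from the unused group I.

Now replace each locked coordinate by the fourteen indicator bits of its own lock. For a new point $\mathbf x$, define $\bar{\mathbf x}$ by keeping the old free bits and setting each old locked coordinate to half the number of keys present in its lock. Define the new location and score by

$$\big(2\boldsymbol\ell(\bar{\mathbf x}),\ \text{the charges of all locks}\big),\qquad 2\sigma(\bar{\mathbf x})+\#\{\text{non-key items present}\}.$$

These are integer affine maps. Declare all coordinates free. Every flip changes the location, because every item has nonzero charge.

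Call a point *balanced* if all charges vanish. By L1, balanced points correspond bijectively to old points, and the correspondence preserves beating and matching. We identify the two, including $\mathbf x_0$. Balanced and unbalanced points never share a location. Each neighbor of a balanced point is either an old free neighbor or unbalanced.

Consequently, the balanced points of a new weak witness form an old weak witness.

For the other implication, let $\mathcal T$ be the set of unbalanced points that no point beats. Every unbalanced point belongs to $\mathcal T$ or is beaten by a point of $\mathcal T$. By L2, an unbalanced point with a balanced neighbor is beaten, since the exchange preserves $\bar{\mathbf x}$ and all charges and raises the score by 3. Hence all neighbors of points in $\mathcal T$ are unbalanced.

It follows that if $\mathcal Y$ is an old strong witness, then $\mathcal Y\cup\mathcal T$ is a new strong witness. □

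## F. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Tabulating all $2^q$ points and applying Theorem 1(c) places the problem in EXPTIME.

For hardness, apply Lemmas 3 and 4 to a succinct path system. We obtain a scored system on $\{0,1\}^q$ with all coordinates free. It has a strong witness if statement 1 is provable, and no weak witness otherwise. Break ties in favor of $\mathbf x_0$ by setting

$$\sigma'(\mathbf x)=2^q\sigma(\mathbf x)-\sum_{i=1}^q2^{i-1}|x_i-x_{0i}|.$$

This function is affine and injective on the cube. It preserves all strict inequalities of $\sigma$. Moreover, $\sigma'(\mathbf x)>\sigma'(\mathbf x_0)$ if and only if $\sigma(\mathbf x)>\sigma(\mathbf x_0)$.

Choose an integer $B$ larger than the range of every location coordinate, and put $\phi(\mathbf x)=\sum_jB^j\ell_j(\mathbf x)$. Two points have the same value of $\phi$ exactly when they have the same location. Choose an integer $K$ larger than the range of $\sigma'$, and define

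$$g_1=K\phi-\sigma',\qquad g_2=-K\phi-\sigma'.$$

After dropping constants, these are linear objectives whose coefficients have polynomial length.

Between points with different locations, the two objectives differ in opposite directions. At a common location, a larger $\sigma'$ is strictly better on both. Thus the problem is tie-free, and one point dominates another exactly when it has the same location and a larger $\sigma'$. Since every flip changes the location, $c_{1i}c_{2i}<0$ for all $i$.

A strong witness $\mathcal Y$ is self-covering for these objectives and contains no point dominating $\mathbf x_0$. By Lemma 1, $\min\mathcal Y$ is a local efficient set containing $\mathbf x_0$. Conversely, any local efficient set containing $\mathbf x_0$ is a weak witness. Hence $\mathbf x_0$ belongs to a local efficient set if and only if statement 1 is provable. □

*Proof of Corollary 1.* Given an instance of Theorem 4, let $\epsilon=1/(4+4\|\mathbf c_1\|_1+4\|\mathbf c_2\|_1)$ and $\mathbf b_k=\tfrac12\mathbf 1-\epsilon\mathbf c_k$. Then

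$$\|\mathbf x-\mathbf b_k\|^2=\sum_{i=1}^q x_i(x_i-1)+2\epsilon\,\mathbf c_k^\top\mathbf x+\|\mathbf b_k\|^2,$$

so dominance within $\{0,1\}^q$ is unchanged.

Both $\mathbf b_k$ lie in $(0,1)^q$. Therefore, every integer point outside the cube is strictly dominated by each neighbor one step closer to the cube. Such a point belongs to no local efficient set. If it is adjacent to a point of the cube, that point dominates it. The two problems thus have the same local efficient sets. □
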